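# Limitations of Uniform Convergence for Every Learner in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform convergence over the whole domain fails in stochastic convex optimization. It has remained possible, however, that some optimal learner keeps its output in a small distribution-dependent set on which uniform convergence does hold. We prove that no such learner exists. With $n$ samples and $n^{-1/2}\le\varepsilon\le n^{-1/4}$, every learner with excess risk $\varepsilon$ has a worst-case algorithm- and distribution-dependent uniform convergence bound of order at least $1/(\varepsilon\sqrt n)$, and regularized risk minimization matches this. The best rate that such bounds can certify is therefore $\Theta(n^{-1/4})$ for Lipschitz losses. For smooth losses we show that it is $\Theta(n^{-1/3})$. The minimax rate is $n^{-1/2}$ in both cases. The obstruction extends to two-sided PAC-Bayes bounds with arbitrary complexity measures. For smooth losses, the bounds of all minimax learners become vacuous at dimension $n^{2+o(1)}$, and the exponent 2 is sharp.

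## 1 Introduction

This paper determines how much of stochastic convex optimization (SCO) can be explained by uniform convergence. The analyst may choose the learner, inspect the data distribution, and discard every parameter that the learner is unlikely to return. We show that, even then, accuracy and uniform convergence trade off against each other, and we find the tradeoff up to constants.

It is well known that empirical risks need not converge uniformly over a high-dimensional ball [SSSS09, Fel16]. The usual response is that a good algorithm explores only a small part of the ball. Nagarajan and Kolter [NK19] formalized the strongest version of this response, the *tightest algorithm-dependent uniform convergence bound*, and showed that it can be vacuous for gradient methods. Amir, Livni and Srebro [ALS22] asked when distribution-dependent uniform convergence is the appropriate tool in SCO. They showed that it gives near-optimal rates for gradient descent on generalized linear losses. These works leave open whether, for general convex losses, the failures belong to particular algorithms or to the learning problem itself.

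Our approach comes from the work of Haghifam, Rodríguez-Gálvez, Thobaben, Skoglund, Roy and Dziugaite [HRTSRD23] on information-theoretic bounds. They show that a stable algorithm can carry a signature of its sample that cannot be erased without changing the risk. One of their constructions uses the birthday paradox to give each example its own direction. The other uses exponentially many coordinates, so that some are "bad" for all $n$ examples at once. We combine the two: *the directions that identify one sample are made to be the bad coordinates of another.*

### 1.1 Contributions

1. For every learner, we construct a distribution and a second sample, with the same law as the training sample, on which the learner's accurate outputs have large excess empirical loss (Theorem 2).
2. Together with an upper bound (Theorem 1), this shows that the best rate certifiable by uniform convergence for $\beta$-smooth losses is $\Theta(\min\{n^{-1/4},(\beta/n)^{1/3}\})$ (Corollary 3).
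3. We extend the lower bound to PAC-Bayes bounds with any complexity measure and any mean-preserving perturbation, and to dependence measures that obey data processing (Theorem 4).
4. For minimax learners, our construction has dimension $O(n^2\log n)$. For smooth losses and any fixed $p<2$, we prove that no such construction exists in dimension $n^p$ (Theorem 5).

### 1.2 Related Work

Lower bounds on algorithm-dependent uniform convergence are known for gradient methods, for families of interpolators, and for near-max-margin classifiers [NK19, NDR20, ZSS20, GWWM23]. Exhibiting a second, identically distributed sample is the method of [NK19]. In SCO, Dauber et al. [DFKL20] rule out distribution-dependent implicit biases for SGD, Koren et al. [KLMS22] show that SGD can have a constant generalization gap, and Burla and Livni [BL26] show that all empirical risk minimizers can overfit. Each of these results restricts the algorithm. Ours also covers stable learners, whose true generalization gap is small.

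Livni [Liv23] and Attias et al. [ADHLR24] extended the information lower bounds of [HRTSRD23] to all accurate learners, using fingerprinting arguments [BUV14, DSSUV15]. Our Lemma 7 is a Gaussian fingerprinting argument of this kind. Large information does not by itself obstruct uniform convergence: those lower bounds already hold for linear losses, which converge uniformly over the whole ball at rate $n^{-1/2}$.

Bad coordinates go back to [SSSS09, AKL21], and packing them into a code to [Fel16]. Our Theorem 1 uses the distribution-dependent ball of [ALS22].

## 2 Preliminaries

### 2.1 Stochastic Convex Optimization

For $\beta\in[1,\infty]$, let $\mathcal C_\beta^d$ be the class of convex–Lipschitz–bounded (CLB) problems $(\mathcal W,\mathcal Z,f)$ with the following properties:

- The domain $\mathcal W$ is a closed convex subset of the Euclidean unit ball of $\mathbb R^d$ and contains $0$.
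- Each $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz, and is normalized so that $f(0,z)=0$.
- Each $f(\cdot,z)$ has a $\beta$-Lipschitz gradient. This condition is dropped when $\beta=\infty$.

In particular, $|f|\le1$ on $\mathcal W$. For $S=(Z_1,\dots,Z_n)\sim\mathcal D^{n}$, write
$$F_{\mathcal D}(w)=\mathbb E f(w,Z),\qquad \hat F_S(w)=\frac1n\sum_{i=1}^n f(w,Z_i),\qquad \Delta_S=\hat F_S-F_{\mathcal D}.$$
The excess risk is $\mathcal E_{\mathcal D}(w)=F_{\mathcal D}(w)-\min_{\mathcal W}F_{\mathcal D}$. A learner $\mathcal A$ is a measurable, possibly randomized map from samples to $\mathcal W$. It is *$(\varepsilon,\delta)$-accurate* under $\mathcal D$ if $\mathbb P(\mathcal E_{\mathcal D}(\mathcal A(S))>\varepsilon)\le\delta$.

### 2.2 Excess Risk of Regularized ERM

If $G,G'$ are $\lambda$-strongly convex with minimizers $w,w'$ over $\mathcal W$, then adding their quadratic growth inequalities gives
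$$\lambda\|w-w'\|^2\le (G-G')(w')-(G-G')(w).\tag{1}$$
Let $\mathrm{RERM}_\lambda$ return the minimizer $W$ of $\hat F_S+\frac\lambda2\|\cdot\|^2$ over $\mathcal W$. By (1), replacing one example moves $W$ by at most $2/(\lambda n)$. The standard stability argument [BE02, SSSS09] then yields
$$|\mathbb E\Delta_S(W)|\le\frac2{\lambda n},\qquad \mathbb E\,\mathcal E_{\mathcal D}(W)\le\frac\lambda2+\frac2{\lambda n}.\tag{2}$$
Taking $\lambda=n^{-1/2}$ attains the minimax rate $n^{-1/2}$.

## 3 Main Questions and Overview of the Results

Let $\mathrm{UC}_{\mathcal D}(\mathcal A,\delta)$ be the infimum of all $\gamma$ for which some closed set $K\subseteq\mathcal W$ satisfies
$$\mathbb P(\mathcal A(S)\in K)\ge1-\delta\qquad\text{and}\qquad \mathbb P\Big(\sup_{w\in K}|\Delta_S(w)|\le\gamma\Big)\ge1-\delta.\tag{3}$$
The set $K$ may depend on the problem, the learner, the distribution and $n$. For deterministic learners, the tightest bound of [NK19] at confidence $\delta$ lies between $\mathrm{UC}_{\mathcal D}(\mathcal A,\delta)$ and $\mathrm{UC}_{\mathcal D}(\mathcal A,\delta/2)$.

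*Does some learner attain the minimax rate together with a uniform convergence bound of the same order?* This asks whether
$$\mathsf R_\delta(n,\beta):=\sup_d\ \sup_{(\mathcal W,\mathcal Z,f)\in\mathcal C_\beta^d}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\Big\{\mathbb E\,\mathcal E_{\mathcal D}(\mathcal A(S))+\mathrm{UC}_{\mathcal D}(\mathcal A,\delta)\Big\}$$
is $O(n^{-1/2})$. A weaker question is whether some minimax learner has $\mathrm{UC}\to0$ at any rate. Both answers are negative. The tradeoff is governed by
$$\varphi_\beta(\rho)=\min\{\rho,\beta\rho^2\},\qquad \rho=\frac1{\varepsilon\sqrt n}.$$
For $n^{-1/2}\le\varepsilon\le n^{-1/4}$, we will repeatedly use
$$1\ge\varphi_\beta(\rho)\ge\rho^2\ge n^{-1/4}\rho\ge n^{-1/2}.\tag{4}$$

**Remark 1.** As in [NK19], the absolute value in (3) matters. Without it, the question is a tautology. Take $K=\{w:\mathcal E_{\mathcal D}(w)\le\varepsilon\}$. Applying (2) with $\lambda=n^{-1/2}$ gives $\min F_{\mathcal D}\le\mathbb E\min\hat F_S+3/\sqrt n$. Hence
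$$\mathbb E\sup_{K}\,(F_{\mathcal D}-\hat F_S)\le\varepsilon+3/\sqrt n.$$
But showing that the output lies in this $K$ is the original learning problem. Arguments based on covering numbers or Rademacher complexity apply equally to $f$ and $-f$, so they are subject to (3).

## 4 Uniform Convergence Bounds for the CLB Setting

**Theorem 1.** *Let $n^{-1/2}\le\varepsilon\le n^{-1/4}$, $\rho=1/(\varepsilon\sqrt n)$ and $\delta\in(0,1)$. For every problem in $\mathcal C^d_\beta$ and every $\mathcal D$, the learner $\mathrm{RERM}_\varepsilon$ has expected excess risk at most $3\varepsilon$, and*
$$\mathrm{UC}_{\mathcal D}(\mathrm{RERM}_\varepsilon,\delta)\le 5\varphi_\beta(\rho)/\delta.$$

The proof, in Appendix A, takes $K$ to be a ball of radius $O(\rho)$ around the mean output. The next section shows that no other learner or set improves on this by more than a constant.

## 5 Failure of Uniform Convergence for Every Learner

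**Theorem 2.** *Let $c_0=2^{-20}$. There are universal constants $C,N$ such that the following holds. Let $n\ge N$, $\beta\in[1,\infty]$, $n^{-1/2}\le\varepsilon\le n^{-1/4}$, $\rho=1/(\varepsilon\sqrt n)$ and $d\ge C\varepsilon^2n^3\log n$. There is a problem in $\mathcal C_\beta^d$ such that, for every learner $\mathcal A$, there are a finitely supported $\mathcal D$ and a coupling of $S\sim\mathcal D^n$, $S'\sim\mathcal D^n$ and $W=\mathcal A(S)$ with these properties:*

1. *$S'$ and $W$ are conditionally independent given $S$.*
2. *With probability at least $1-1/n$,*
$$\Delta_{S'}(W)\ \ge\ \varphi_\beta(\rho)\Big(c_0\,\mathbf 1[\mathcal E_{\mathcal D}(W)\le\varepsilon]-n^{-1/4}\Big).\tag{5}$$

**Proof overview.** The full argument is in Appendix B. We have not optimized the constants.

- **Construction.** An example has a linear loss with coefficient $\theta+u_a$. Here $\theta$ is a hidden signal of norm about $\varepsilon$, and $u_a$ comes from an exponentially large Gaussian codebook. The example also penalizes correlation with a sparse subset of the codebook. For every fixed parameter, the expected penalty is negligible.
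- **Accuracy forces a signature.** With high probability, no codeword is seen twice, and none of the training codewords appears in a training penalty. The learner then cannot separate signal from noise. To correlate with $\theta$, it must have a component of size $\Omega(\rho)$ along the sum of its $n$ codewords.
- **The signature is bad for another sample.** Codewords and penalties are indexed by vectors over a finite field, and a penalty contains the codewords orthogonal to its index. We draw the penalty indices of $S'$ orthogonal to all the codeword indices of $S$. This preserves the law of $S'$, yet every example in $S'$ penalizes the whole signature. ∎

**Corollary 3.** *Fix $\delta\in(0,1/4]$. In Theorem 2, if $\mathcal A$ is $(\varepsilon,\delta)$-accurate under $\mathcal D$, then $\mathrm{UC}_{\mathcal D}(\mathcal A,\delta)\ge c_0\varphi_\beta(\rho)/2$. Moreover, with constants depending only on $\delta$,*
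$$\mathsf R_\delta(n,\beta)\in\Theta\Big(\min\big\{n^{-1/4},(\beta/n)^{1/3}\big\}\Big).$$

**Proof.** Let $K,\gamma$ satisfy (3). Consider the four events $W\in K$, $\sup_K|\Delta_{S'}|\le\gamma$, $\mathcal E_{\mathcal D}(W)\le\varepsilon$, and (5). Their failure probabilities sum to at most $3\delta+1/n<1$, so they can occur together. For large $N$, this gives $\gamma\ge c_0\varphi_\beta(\rho)/2$.

Now take $\varepsilon=\min\{n^{-1/4},(\beta/n)^{1/3}\}$, for which $\varphi_\beta(\rho)=\varepsilon$. Theorem 1 gives the upper bound on $\mathsf R_\delta$. For the lower bound, either the expected excess risk under $\mathcal D$ exceeds $\delta\varepsilon$, or the learner is $(\varepsilon,\delta)$-accurate by Markov's inequality and the first claim applies. ∎

**Remark 2.** Suppose a learner has worst-case expected excess risk at most $M/\sqrt n$ on this problem, for a constant $M\ge1$. Taking $\varepsilon=4M/\sqrt n$ gives $\mathrm{UC}_{\mathcal D}(\mathcal A,1/4)\ge c_0/(32M^2)$ for large $n$. So the tightest bound of every minimax learner is $\Omega(1)$, already for 1-smooth losses in dimension $O(n^2\log n)$.

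## 6 Implications for PAC-Bayes and Information-Theoretic Bounds

One response to the limitations of mutual information is to change the complexity measure, for example to a chained quantity [AAV18] or a general convex functional [LN22, LN23]. The next result does not depend on that choice. We write $Q[g]=\int g\,\mathrm dQ$. The functionals $B$ and $\Psi$ below may depend on the problem, $\mathcal A$, $\mathcal D$ and $n$.

**Theorem 4.** *In Theorem 2, let $\mathcal A$ be $(\varepsilon,\delta)$-accurate under $\mathcal D$, with $\delta\le1/4$.*

*(i) Let $B$ assign a value in $[0,\infty]$ to each distribution $Q$ on $\mathbb R^d$ with finite mean. Suppose that, with probability at least $1-\delta$, we have $|Q[\Delta_S]|\le B(Q)$ for all $Q$. Then, with probability at least $1-2\delta-1/n$, every $Q$ with mean $W$ satisfies*
$$B(Q)+\big(Q[F_{\mathcal D}]-F_{\mathcal D}(W)\big)\ge c_0\varphi_\beta(\rho)/2.$$

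*(ii) Let $\Psi$ be a functional on joint laws with marginals $P_W$ and $\mathcal D^n$. Suppose that it bounds the absolute expected generalization gap under each such law, and that it does not increase when the sample is passed through a channel preserving $\mathcal D^n$. Then $\Psi(P_{W,S})\ge c_0\varphi_\beta(\rho)/2$.*

**Proof.** For (i), apply the hypothesis to $S'$. By Jensen's inequality, the left side is at least
$$Q[\hat F_{S'}]-F_{\mathcal D}(W)\ge\Delta_{S'}(W).$$
Accuracy and (5) finish the proof. For (ii), use $|\Delta_{S'}|\le2$ and take expectations in (5):
$$\Psi(P_{W,S})\ge\Psi(P_{W,S'})\ge\mathbb E\Delta_{S'}(W)\ge\varphi_\beta(\rho)\big(\tfrac34c_0-n^{-1/4}\big)-\tfrac3n.$$
The claim follows from (4) for large $N$. ∎

**Remark 3.** Part (i) is a tradeoff between complexity and a residual term, like the one in [HRTSRD23]. It covers unprojected Gaussian perturbations with any covariance, even one tuned using $\mathcal D$ and $S$. It also covers a randomized predictor $Q_S$: apply it to the learner that returns the mean of $Q_S$, and note that the residual is at most $Q_S[\mathcal E_{\mathcal D}]$.

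Part (ii) covers every instance of the main theorem of [LN22]. Those bounds are increasing functions of $\mathbb E\,h(P_{W|S})$ for a convex $h$, so data processing follows from Jensen's inequality. Individual-sample bounds need not satisfy the hypothesis.

## 7 The Dimension at Which the Failure Begins

Uniform convergence over the whole ball fails once $d$ is of order $n$, even for smooth losses [Fel16]. Restricting to the likely outputs of a good learner postpones the failure to nearly quadratic dimension.

**Theorem 5.** *Fix $\beta<\infty$, $p<2$ and $\delta\in(0,1)$. As $n\to\infty$,*
$$\sup_{d\le n^p}\ \sup_{(\mathcal W,\mathcal Z,f)\in\mathcal C^d_\beta}\ \sup_{\mathcal D}\ \mathrm{UC}_{\mathcal D}\big(\mathrm{RERM}_{1/\sqrt n},\delta\big)\longrightarrow0.$$

With Remark 2, this shows that the critical exponent for smooth losses is exactly 2.

**Proof overview.** The full argument is in Appendix C.

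- **Linearization.** Up to a vanishing error, the output is a fixed 1-Lipschitz function of a normalized sum $X$ of independent vectors.
- **Concentration.** We cover the few high-variance directions of $X$ by a small net. In the low-variance directions, a typical value of $X$ gives a fresh example an atypical loss with probability at most $e^{-H}$, where $H\gg d/n$. A constant fraction of $n$ examples is then atypical with probability $e^{-\Omega(nH)}$, which permits a union bound over a net in $\mathbb R^d$. ∎

## 8 Open Questions

1. **Dimension for nonsmooth losses.** Theorem 5 uses smoothness. For $\beta=\infty$, we know only that the failure begins between dimensions of order $n$ and $n^2\log n$.
2. **The tradeoff below the threshold.** Theorem 5 is qualitative. What is the optimal uniform convergence bound as a joint function of $n$, $d$ and $\varepsilon$?
3. **Other surrogates.** Theorem 4(i) concerns perturbations that preserve the mean. Distribution-dependent surrogates that move the mean, such as those of [NDR20], are not ruled out.

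## Appendix A. Proof of Theorem 1

The excess risk bound follows from (2). Let $\bar w=\mathbb EW\in\mathcal W$. The Efron–Stein inequality [BLM13], applied to each coordinate, gives
$$\mathbb E\|W-\bar w\|^2\le\frac n2\Big(\frac2{\varepsilon n}\Big)^2=2\rho^2.$$
Put $r=\rho\sqrt{2/\delta}$ and $K=\{w\in\mathcal W:\|w-\bar w\|\le r\}$. Then $\mathbb P(W\in K)\ge1-\delta$.

Since $\bar w$ is deterministic, $\mathbb E\Delta_S(\bar w)^2\le1/n$. When $\beta<\infty$, we also have $\mathbb E\|\nabla\Delta_S(\bar w)\|^2\le1/n$. So, with probability at least $1-\delta$, both $|\Delta_S(\bar w)|$ and (when $\beta<\infty$) $\|\nabla\Delta_S(\bar w)\|$ are at most $s=\sqrt{2/(\delta n)}$.

The function $\Delta_S$ is 2-Lipschitz and is a difference of two convex $\beta$-smooth functions. On this event, therefore,
$$\sup_K|\Delta_S|\le\min\{s+2r,\ s+sr+\beta r^2/2\}\le\frac5\delta\min\{\rho,\beta\rho^2\},$$
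where the last step uses (4). ∎

## Appendix B. Proof of Theorem 2

Throughout, $C$ and $N$ are sufficiently large universal constants, and $\varphi=\varphi_\beta(\rho)$.

### B.1 Construction

**The problem.** Let $\mathcal W$ be the unit ball. An example is a pair $(x,V)$, where $\|x\|\le4$ and $V$ is a finite list of vectors in $\mathbb R^d$. Define
$$P_V=\{y:\langle v,y\rangle\le1\text{ for all }v\in V\},\qquad f(w,(x,V))=-\tfrac18\langle w,x\rangle+\tfrac12h_\beta\big(\mathrm{dist}(w,P_V)\big).$$
Here $h_\beta(r)=\beta r^2/2$ for $r\le1/\beta$, $h_\beta(r)=r-1/(2\beta)$ otherwise, and $h_\infty(r)=r$. We call the second term of $f$ the *penalty*.

For finite $\beta$, the function $h_\beta(\mathrm{dist}(\cdot,P_V))$ is the Moreau envelope of the distance to a closed convex set. It is therefore convex, 1-Lipschitz and $\beta$-smooth. Since $0\in P_V$, the problem belongs to $\mathcal C_\beta^d$, and the penalty lies in $[0,1/2]$ on $\mathcal W$. Note also that $h_\beta\ge\varphi_\beta/2$.

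**Parameters.** Set
$$\alpha=64\varepsilon,\qquad\tau=\frac1{\alpha\sqrt n}=\frac\rho{64},\qquad t=\frac\tau{8\sqrt n},\qquad k=\lceil4/t^2\rceil=\lceil2^{20}\varepsilon^2n^2\rceil.$$
Then $n^{-1/2}\le\alpha\le1$, $t\le\varepsilon/512$ and $n\le k\le n^2$. Let $q\in[n^4,2n^4)$ be a power of two, and let $\mathcal I=\mathbb F_q^{2n}\setminus\{0\}$, with the standard bilinear form $a\cdot b$. For fixed $a\in\mathcal I$ and uniform $b\in\mathcal I$,
$$\mathbb P(a\cdot b=0)\le1/q.\tag{6}$$

**The distribution.** A *key* consists of independent vectors
$$\theta\sim\mathcal N(0,\alpha^2I_d/d),\qquad u_a\sim\mathcal N(0,I_d/d)\quad(a\in\mathcal I).$$
Given the key, let $V_b=(u_a/t)_{a\in\mathcal I:\,a\cdot b=0}$ and $z(a,b)=(\theta+u_a,V_b)$. If necessary, project the first entry onto the ball of radius 4. Let $\mathcal D$ be the law of $z(a,b)$ for independent uniform $a,b\in\mathcal I$.

Call the key *good* if $3\alpha/4\le\|\theta\|\le2\alpha$ and
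$$\Big\|\sum_{a\in J}u_a\Big\|\le2\sqrt{|J|}\qquad\text{for all }J\subseteq\mathcal I\text{ with }|J|\le k.\tag{7}$$
By Gaussian concentration, each $J$ violates (7) with probability at most $e^{-d/2}$. There are at most $q^{2nk}\le e^{d/4}$ such sets, by the assumption on $d$. The condition on $\theta$ fails with probability $e^{-\Omega(d)}$. So the key is good with probability at least $1/2$. For a good key, the projection is never needed.

### B.2 The Population Risk

Let $\bar u=|\mathcal I|^{-1}\sum_a u_a$. Call $a$ *heavy* for $w$ if $\langle u_a,w\rangle>t$.

**Lemma 6.** *For a good key, $\|\bar u\|\le t$, and every $w\in\mathcal W$ satisfies the following.*

1. *Fewer than $k$ indices are heavy for $w$.*
2. *The expected penalty at $w$ is at most $n^{-2}$.*
3. *If $\mathcal E_{\mathcal D}(w)\le\varepsilon$, then $\langle w,\theta\rangle\ge\alpha/2$.*

**Proof.** The vector $\bar u$ is the average of $k^{-1}\sum_{a\in J}u_a$ over all sets $J$ of size $k$. By (7), its norm is at most $2/\sqrt k\le t$.

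If $k$ indices were heavy, (7) would give $kt<2\sqrt k$, contradicting $k\ge4/t^2$. This proves part 1.

The penalty of $z(a,b)$ vanishes at $w$ unless some heavy index is orthogonal to $b$. By (6), this has probability at most $k/q\le n^{-2}$. This proves part 2.

Consequently, $|F_{\mathcal D}(w)+\langle w,\theta\rangle/8|\le t/8+n^{-2}\le\varepsilon/2$ throughout $\mathcal W$. Comparing an $\varepsilon$-optimal $w$ with $\theta/\|\theta\|$ gives $\langle w,\theta\rangle\ge\|\theta\|-16\varepsilon\ge\alpha/2$. ∎

### B.3 The Coupling

Draw $a_i,b_i,a_i'$, for $i\le n$, independently and uniformly from $\mathcal I$. Let $\mathcal L$ be the set of linearly independent $n$-tuples, and write $\mathbf a=(a_1,\dots,a_n)$. Define $\mathbf b'=(b_1',\dots,b_n')$ as follows.

- If $\mathbf a\in\mathcal L$, let $\mathbf b'$ be a uniformly random ordered basis of the $n$-dimensional space $\{b:a_i\cdot b=0\text{ for all }i\}$.
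- Otherwise, let $\mathbf b'=\mathbf a$.

Mutual orthogonality is a symmetric relation on $\mathcal L$, and every tuple has exactly $|\mathrm{GL}_n(\mathbb F_q)|$ partners. The transition matrix from $\mathbf a$ to $\mathbf b'$ is therefore symmetric, so $\mathbf b'$ is uniform on $\mathcal I^n$. It is also independent of $(a_i')_{i\le n}$.

All indices are drawn independently of the key. Set
$$S=(z(a_i,b_i))_{i\le n},\qquad S'=(z(a_i',b_i'))_{i\le n},\qquad W=\mathcal A(S),$$
where the learner uses independent internal randomness. For every fixed key, both samples have law $\mathcal D^n$, and property 1 of the theorem holds.

Let $E$ be the event that $\mathbf a\in\mathcal L$ and $a_i\cdot b_j\ne0$ for all $i,j$. Each $a_i$ lies in the span of its predecessors with probability at most $1/q$. Together with (6), this gives
$$\mathbb P(E^c)\le(n+n^2)/q\le2n^{-2}.\tag{8}$$

### B.4 Accuracy Forces a Signature

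Define
$$v=\frac1{\sqrt n}\sum_{i=1}^nu_{a_i},\qquad \zeta=v-\frac{\theta}{\alpha^2\sqrt n}.$$

**Lemma 7.** *Over the key, the indices and the learner's randomness,*
$$\mathbb P\big(E\cap\{\langle W,\zeta\rangle<-\tau/8\}\big)\le e^{-d\tau^2/256}.$$

**Proof.** Condition on indices for which $E$ holds. We do not condition on the key being good.

The $a_i$ are distinct, and the lists $V_{b_j}$ contain only codewords with indices outside $\{a_1,\dots,a_n\}$. Thus $W$ is a function of the vectors $x_i=\theta+u_{a_i}$, those other codewords, and independent randomness.

The vector $\zeta$, the $x_i$ and the other codewords are jointly Gaussian. The vector $\zeta$ is uncorrelated with the other codewords, and
$$\mathrm{Cov}(\zeta,x_i)=\Big(\frac1{\sqrt n}-\frac{\alpha^2}{\alpha^2\sqrt n}\Big)\frac{I_d}d=0.$$
Hence $\zeta$ is independent of $W$. It is centered, with covariance $(1+\tau^2)I_d/d\preceq2I_d/d$. Since $\|W\|\le1$, the Gaussian tail bound gives the claim. ∎

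### B.5 Concluding the Proof

Let $G$ be the event that $E$ holds, that $\langle W,\zeta\rangle\ge-\tau/8$, and that no $a_j'$ is heavy for $W$. The $a_j'$ are independent of $W$ and the key. By (8) and Lemmas 6 and 7,
$$\mathbb P(\text{key good},\ G^c)\le2n^{-2}+e^{-d\tau^2/256}+nk/|\mathcal I|\le3n^{-2}.$$
Good keys have probability at least $1/2$, so some good key has $\mathbb P(G^c\mid\text{key})\le6n^{-2}\le1/n$. Fix this key and its distribution $\mathcal D$. It remains to prove (5) on $G$.

The linear part of the loss contributes to $\Delta_{S'}(W)$ the amount
$$-\frac1{8n}\sum_{j=1}^n\langle W,u_{a_j'}\rangle+\frac18\langle W,\bar u\rangle\ \ge\ -\frac t4.$$
The population penalty is at most $n^{-2}$, and (4) gives $t/4+n^{-2}\le n^{-1/4}\varphi$. Empirical penalties are nonnegative. This proves (5) when $\mathcal E_{\mathcal D}(W)>\varepsilon$.

Suppose now that $\mathcal E_{\mathcal D}(W)\le\varepsilon$. By Lemma 6,
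$$\langle W,v\rangle=\frac{\langle W,\theta\rangle}{\alpha^2\sqrt n}+\langle W,\zeta\rangle\ge\frac\tau2-\frac\tau8=\frac{3\tau}8.$$
Fix $j$. Every $a_i$ is orthogonal to $b_j'$, so each $y\in P_{V_{b_j'}}$ satisfies $\langle y,v\rangle\le\sqrt n\,t=\tau/8$. Since the $a_i$ are distinct and $n\le k$, (7) gives $\|v\|\le2$. Therefore
$$\mathrm{dist}\big(W,P_{V_{b_j'}}\big)\ge\tau/8=\rho/512.$$
Every example of $S'$ thus has penalty at least $\varphi_\beta(\rho/512)/4\ge2^{-20}\varphi$ at $W$. This proves (5). ∎

## Appendix C. Proof of Theorem 5

### C.1 Linearization

Put $\lambda=n^{-1/2}$, $W=\mathrm{RERM}_\lambda(S)$ and $F_\lambda=F_{\mathcal D}+\frac\lambda2\|\cdot\|^2$. Let $w_\lambda$ minimize $F_\lambda$ over $\mathcal W$, and define
$$\xi(z)=\nabla f(w_\lambda,z)-\nabla F_{\mathcal D}(w_\lambda),\qquad X=\frac1{\sqrt n}\sum_{i=1}^n\xi(Z_i),$$
$$\Phi(x)=\arg\min_{w\in\mathcal W}\{F_\lambda(w)+\lambda\langle x,w\rangle\}.$$
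Then $\mathbb E\xi=0$, $\|\xi\|\le2$ and $\mathbb E\|\xi\|^2\le1$. By (1), $\Phi$ is 1-Lipschitz, and $\Phi(0)=w_\lambda$.

**Lemma 8.** $\ \mathbb E\|W-\Phi(X)\|^2\le8\sqrt{\beta\lambda}+4\beta\lambda$.

**Proof.** Write $U=\Phi(X)$, and let
$$\psi(w,z)=f(w,z)-F_{\mathcal D}(w)-\langle\xi(z),w\rangle,\qquad R_S=\frac1n\sum_{i=1}^n\psi(\cdot,Z_i).$$
The objectives defining $W$ and $U$ differ by $R_S$. By (1),
$$\lambda\|W-U\|^2\le R_S(U)-R_S(W).\tag{9}$$

The vector $\nabla\psi(w,Z)$ is the centered version of $\nabla f(w,Z)-\nabla f(w_\lambda,Z)$. For $w\in\mathcal W$, Lemma 10 and the optimality of $w_\lambda$ give
$$\mathbb E\|\nabla\psi(w,Z)\|^2\le2\beta\big[F_{\mathcal D}(w)-F_{\mathcal D}(w_\lambda)-\langle\nabla F_{\mathcal D}(w_\lambda),w-w_\lambda\rangle\big]\le2\beta\big[F_\lambda(w)-F_\lambda(w_\lambda)\big].$$

Let $Y$ be either $W$ or $U$. In both cases, $\mathbb EF_\lambda(Y)-F_\lambda(w_\lambda)\le2\lambda$. For $W$, this follows from its definition and the first bound in (2). For $U$, it follows from
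$$F_\lambda(U)-F_\lambda(w_\lambda)\le\lambda\langle X,w_\lambda-U\rangle\le\lambda\|X\|^2.$$

Let $Y'$ be obtained by replacing $Z_1$ with an independent copy. In both cases, $\|Y-Y'\|\le2\lambda$. The map $Y$ is symmetric in the sample, and $\mathbb E\psi(Y',Z_1)=0$. Smoothness therefore gives
$$|\mathbb ER_S(Y)|=\big|\mathbb E[\psi(Y,Z_1)-\psi(Y',Z_1)]\big|\le2\lambda\,\mathbb E\|\nabla\psi(Y',Z_1)\|+2\beta\lambda^2\le4\lambda\sqrt{\beta\lambda}+2\beta\lambda^2.$$
Taking expectations in (9) finishes the proof. ∎

### C.2 Uniform Convergence over Typical Sums

**Lemma 9.** *Fix $p\in[1,2)$ and $\eta\in(0,1/4]$. The following holds for all $n\ge N(p,\eta)$ and $d\le n^p$. Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be i.i.d. and centered, with $\|\xi_i\|\le2$ and $\mathbb E\|\xi_i\|^2\le1$, and let $X=n^{-1/2}\sum_i\xi_i$. Let $g:\mathbb R^d\times\mathcal Z\to[-1,1]$ be measurable and 1-Lipschitz in its first argument. For every $\mathcal D$, there is a compact set $K_0$ with $\mathbb P(X\in K_0)\ge1-3\eta$ and*
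$$\mathbb P_{S\sim\mathcal D^n}\Big(\sup_{x\in K_0}\Big|\frac1n\sum_{j=1}^ng(x,Z_j)-\mathbb Eg(x,Z)\Big|\le12\eta\Big)\ge1-\eta.$$

**Proof.** *Splitting the spectrum.* Let $\Sigma$ be the covariance of $\xi_1$, so that $\operatorname{tr}\Sigma\le1$. Put $\kappa_j=(2-p)8^{-j}$. The intervals $(n^{\kappa_{j+1}-1},n^{\kappa_j-1}]$, for $0\le j<\lceil\eta^{-3}\rceil$, are disjoint. So the eigenvalues in one of them sum to at most $\eta^3$.

Write $\kappa$ for the corresponding $\kappa_j$. It is bounded below by a positive function of $p$ and $\eta$, so all requirements below that $n$ be large depend only on $p$ and $\eta$. Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projections for the eigenvalues above, inside and below this interval. Then
$$\operatorname{rank}\Pi_1\le n^{1-\kappa},\qquad\mathbb E\|\Pi_2X\|^2\le\eta^3,\qquad\|\Pi_3\Sigma\Pi_3\|_{\rm op}\le n^{\kappa/8-1}.$$

*Concentration in the low-variance directions.* Let $\mathcal T$ be the set of tuples $(\xi_i)$ with
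$$\Big\|\sum_i\Pi_3\xi_i\xi_i^\top\Pi_3\Big\|_{\rm op}\le6n^{\kappa/8}.$$
By Lemma 11, $\mathbb P(\mathcal T^c)\le d\,2^{-n^{\kappa/8}}\to0$. On $\mathcal T$, every $J\subseteq[n]$ satisfies $\|\sum_{i\in J}\Pi_3\xi_i\|^2\le6n^{\kappa/8}|J|$. Hence, if two tuples in $\mathcal T$ differ in at most $\ell=n^{1-\kappa/4}$ positions, their values of $\Pi_3X$ are within $2\sqrt6\,n^{-\kappa/16}\le\eta$ of each other.

For fixed $y$ and $z$, let $m(y,z)$ be the smallest median of $\Gamma=g(y+\Pi_3X,z)$. The set $\mathcal T\cap\{\Gamma\le m(y,z)\}$ has probability at least $1/4$. Its Hamming distance from $\mathcal T\cap\{\Gamma>m(y,z)+\eta\}$ exceeds $\ell$. Lemma 12, applied in this way to both tails, gives
$$\mathbb P\big(\mathcal T\cap\{|g(y+\Pi_3X,z)-m(y,z)|>\eta\}\big)\le8\exp(-n^{1-\kappa/2}).\tag{10}$$

*The set $K_0$.* Let $\mathcal Y$ be an $\eta$-net of the ball of radius $1/\eta$ in the range of $\Pi_1$, with $|\mathcal Y|\le(3/\eta^2)^{n^{1-\kappa}}$. Call $(x,z)$ *atypical* if $|g(y+\Pi_3x,z)-m(y,z)|>\eta$ for some $y\in\mathcal Y$. Put $H=n^{1-\kappa/2}/3$. By (10) and a union bound, for large $n$ and every $z$,
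$$\mathbb P\big(\mathcal T\cap\{(X,z)\text{ is atypical}\}\big)\le e^{-2H}.$$
Define
$$K_0=\big\{x:\ \|x\|\le1/\eta,\ \ \|\Pi_2x\|\le\eta,\ \ \mathcal D\{z:(x,z)\text{ is atypical}\}\le e^{-H}\big\}.$$
Being atypical is an open condition in $x$, so $K_0$ is closed by Fatou's lemma, and hence compact. Fubini's theorem and Markov's inequality give
$$\mathbb P(X\notin K_0)\le\eta^2+\eta+\mathbb P(\mathcal T^c)+e^{-H}\le3\eta.$$

*The union bound.* Let $\mathcal M\subseteq K_0$ be an $\eta$-net of $K_0$ with $|\mathcal M|\le(3/\eta^2)^d$. The probability that some $x\in\mathcal M$ is atypical with at least $\eta n$ of the $Z_j$ is at most
$$(3/\eta^2)^d\,2^n\,e^{-\eta nH}.$$
This tends to zero, because $d\le n^{2-\kappa}$, $nH=n^{2-\kappa/2}/3$ and $\kappa\le1$. By Hoeffding's inequality, the empirical and population means of $m(y,\cdot)$ are within $\eta$ for all $y\in\mathcal Y$, except with probability $2|\mathcal Y|e^{-n\eta^2/2}\to0$.

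Suppose neither exceptional event occurs. For $x\in\mathcal M$, choose $y\in\mathcal Y$ within $\eta$ of $\Pi_1x$. Then $|g(x,z)-m(y,z)|\le3\eta$ unless $(x,z)$ is atypical, and this difference is always at most 2. The deviation at $x$ is therefore at most
$$(3\eta+2\eta)+\eta+(3\eta+2e^{-H})\le10\eta.$$
Passing from $\mathcal M$ to $K_0$ adds at most $2\eta$. ∎

### C.3 Concluding the Proof

We may assume $p\ge1$. Fix $\eta\le\delta/4$, and apply Lemma 9 with $\xi_i=\xi(Z_i)$ and $g(x,z)=f(\Phi(x),z)$. Let
$$K=\{w\in\mathcal W:\mathrm{dist}(w,\Phi(K_0))\le\eta\}.$$
By Lemma 8 and Markov's inequality, $\mathbb P(W\in K)\ge1-4\eta$ once $n$ is large in terms of $p$, $\eta$ and $\beta$. Since $\Delta_S$ is 2-Lipschitz, $\sup_K|\Delta_S|\le14\eta$ with probability at least $1-\eta$. Hence $\mathrm{UC}_{\mathcal D}(\mathrm{RERM}_\lambda,\delta)\le14\eta$, uniformly over the problem and the distribution. As $\eta$ can be arbitrarily small, the theorem follows. ∎

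## Appendix D. Helper Lemmata

**Lemma 10** ([Nes04, Thm. 2.1.5]). *If $g:\mathbb R^d\to\mathbb R$ is convex with a $\beta$-Lipschitz gradient, then for all $w,w'$,*
$$\|\nabla g(w)-\nabla g(w')\|^2\le2\beta\big[g(w)-g(w')-\langle\nabla g(w'),w-w'\rangle\big].$$

**Lemma 11** (matrix Chernoff bound, [Tro12]). *Let $M_1,\dots,M_n$ be independent positive semidefinite $d\times d$ matrices with $\|M_i\|_{\rm op}\le R$ and $\|\sum_i\mathbb EM_i\|_{\rm op}\le\mu$. For $s\ge e\mu$,*
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|_{\rm op}\ge s\Big)\le d\,(e\mu/s)^{s/R}.$$

**Lemma 12** (Marton's concentration inequality; see [BLM13, Ch. 8]). *Under a product measure on $n$ coordinates, measurable sets $A,B$ at Hamming distance at least $\ell$ satisfy*
$$\ell\le\sqrt{\tfrac n2\log\tfrac1{\mathbb P(A)}}+\sqrt{\tfrac n2\log\tfrac1{\mathbb P(B)}}.$$
*In particular, $\mathbb P(A)\,\mathbb P(B)\le e^{-\ell^2/n}$.*
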